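# The Forget Set Is the Surrogate: Optimal Zero-Shot Certified Unlearning of Random Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning normally requires the retained data or a stored Hessian. Basaran et al. (2025) replaced these with a surrogate dataset, but their certificate depends on the distance from the surrogate to a source that is no longer available. We show that a randomly chosen forget set needs neither a surrogate nor a distance. Given only the trained model and the $m\le n/2$ records to be deleted, we predict the retrained model to within $\tilde O(1/n)$, for every dataset, every dimension and every smooth strongly convex loss. Deleting half of the data thus requires about as much noise as hiding one record. The certified model has error $\tilde O(\sqrt{d\min\{m,\kappa\}}/(\epsilon n))$, where $\kappa$ is the condition number. For $2\le\kappa\le\sqrt n$ we prove a matching lower bound, which also covers mechanisms that use an unverified surrogate. Finally, the $\tilde O(1/n)$ prediction rate extends to every learner that is smooth in its sample weights, including non-convex gradient descent.

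## 1 Introduction

Privacy regulations give individuals the right to have their records removed from trained models. Certified unlearning makes this precise: the updated model must be statistically indistinguishable from one that never saw those records. The standard method predicts the retrained model with a Newton step, then adds enough noise to cover the prediction error.

The Newton step needs the curvature of the retained data, and those data may have been discarded. Basaran et al. (2025) take the curvature from a surrogate dataset and scale the noise by its total variation distance $\tau$ from the source. They leave two problems open. First, $\tau$ is unknown, and their estimate of it is heuristic. Second, they note the absence of certified methods for the *zero-shot* setting, where only the model and the forget set are available. Both lead to one question:

- *How accurately can we unlearn if the certificate may not rest on any unverified claim about the source data?*

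We answer it for random requests, the main experimental setting of Basaran et al. A random forget set is itself a sample of the source, so it can act as the surrogate. The difficulty is that the same records determine both the update and the curvature used to compute it. In high dimension, the curvature of $m$ records can be far from that of the source in operator norm. We prove that it is nevertheless accurate enough along the update that those records generate.

**Main Result.** Let $F_u$ be the average loss on the forget set, $w^*$ the trained model and $w_r^*$ the retrained model. Define $\hat w$ by

$$\nabla F_u(\hat w)=\frac{n}{n-m}\nabla F_u(w^*).\tag{1}$$

Suppose the loss is $\alpha$-strongly convex and $\kappa\alpha$-smooth, with gradient bound $L$. Then for every dataset, with high probability over the request,

$$\|\hat w-w_r^*\|=\tilde O\Big(\frac{L\sqrt{\min\{m,\kappa\}}}{\alpha n}\Big).$$

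The table compares prediction errors, and hence noise levels, for random requests. It omits logarithms and the constants of the loss. For fairness, we have sharpened the earlier bounds using $\|w^*-w_r^*\|=\tilde O(\sqrt m/n)$.

| Method | Extra information | Prediction error |
|---|---|---|
| Noise only | none | $\sqrt m/n$ |
| Newton step (Sekhari et al., 2021) | source Hessian | $m/n^2$ |
| Surrogate Newton step (Basaran et al., 2025) | surrogate and $\tau$ | $m/n^2+\tau\sqrt m/n$ |
| **This work** | **none** | $1/n$ |

At a constant forget ratio, our bound matches the one obtained with the true Hessian.

**Contributions.**

- We give a zero-shot certified mechanism whose noise depends only on public constants. It leaves training unchanged, uses only gradients, and needs no continuity of the Hessian (Theorem 4.2, Corollary 4.3).
- We prove that its error is optimal up to logarithms. No method of estimating the surrogate distance can improve this worst-case rate while keeping the certificate valid (Theorem 4.4).
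- We extend the $\tilde O(1/n)$ bound to non-convex learners through a form of task-vector negation. This guarantee tolerates $\sqrt m$ adversarially chosen records in the request (Theorem 4.6).

## 2 Related Works

***Certified Unlearning.*** Guo et al. (2020) and Sekhari et al. (2021) certify Newton updates built from the source Hessian. Huang and Canonne (2025) give tight bounds for unlearning through differential privacy, and Regehr et al. (2026) study the optimal utility for smooth strongly convex losses. The non-convex methods of Mu and Klabjan (2024) and Koloskova et al. (2025) continue training on the retained data.

***Source-Free Unlearning.*** The zero-shot methods of Chundawat et al. (2023) and Ahmed et al. (2025) have no indistinguishability certificate. Radić et al. (2026) prove impossibility results for worst-case requests, using datasets that share a trained model and a forget set. Our lower bound uses such collisions too, but must make the shared request likely under both datasets. For ordinary empirical risk minimization with general smooth strongly convex losses, we know of no earlier zero-shot certificate that improves on the noise-only rate.

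***Gradient Correction and Extrapolation.*** Xie et al. (2026) propose an estimating equation that uses a subsample of the *retained* data. They prove minimax estimation rates for least squares with dimension below the subsample size. Van Waerebeke et al. (2026) use the same correction in a certified stochastic method that samples retained data, and it is familiar from distributed optimization (Shamir et al., 2014). Equation (1) is that equation with the forget set in place of the subsample. Our contribution is this substitution and its analysis, which adapts the dyadic decomposition of Bousquet et al. (2020) and the inexact oracles of Devolder et al. (2014).

Our non-convex update has the form of a jackknife (Quenouille, 1956), and reverses one-shot model averaging (Zhang et al., 2013). It is also a variant of task-vector negation (Ilharco et al., 2023; Tang et al., 2026), with the auxiliary model trained from the original initialization.

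## 3 Preliminaries and Problem Formulation

**Certified Unlearning.** A dataset $\mathcal D=\{z_1,\dots,z_n\}$ is an arbitrary multiset. A learner outputs $w^*=\mathcal A(\mathcal D)\in\mathbb R^d$. A request is a set $U\subset[n]$ of size $1\le m\le n/2$, with complement $R$ of size $r=n-m$. The corresponding multisets are $\mathcal D_u$ and $\mathcal D_r$, and $w_r^*=\mathcal A(\mathcal D_r)$.

A mechanism $\mathcal U$ receives a forget set and a model. It knows $n$, $m$, the loss and the learner.

**Definition 3.1.** The mechanism is *$(\epsilon,\delta,\varphi)$-certified* if the following holds for every dataset. With probability at least $1-\varphi$ over a uniformly random request, the laws $\nu$ of $\mathcal U(\mathcal D_u,w^*)$ and $\nu'$ of $\mathcal U(\emptyset,w_r^*)$ satisfy

$$\nu(E)\le e^\epsilon\nu'(E)+\delta,\qquad \nu'(E)\le e^\epsilon\nu(E)+\delta\qquad\text{for all measurable }E.$$

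This is the definition of Sekhari et al. (2021) with a small exceptional event, in the spirit of Zou et al. (2025). The observer may know both $\mathcal D$ and $U$. Conditional on any particular record being deleted, however unusual it is, the exceptional probability is at most $\varphi n/m$. For i.i.d. data, exchangeability extends the guarantee to any set of positions chosen independently of the data.

Throughout, $\epsilon,\delta,\varphi\in(0,1)$ and

$$\Lambda=\ln(8n/\varphi),\qquad J=\log_2(2m).$$

The notation $\tilde O$ hides logarithms of $n$, $1/\delta$ and $1/\varphi$.

**This work.** Our mechanisms use nothing beyond the inputs above. The lower bound also permits a surrogate, treated as part of the mechanism. The surrogate is *unverified*: Definition 3.1 must hold whether or not it resembles the source.

## 4 Methodology

The mechanism has three steps.

1. **(Gradient recovery.)** Obtain the retained gradient at $w^*$ from the forget set.
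2. **(Model update.)** Use the forget set to predict how that gradient changes, and solve for its zero.
3. **(Noise calibration.)** Add Gaussian noise scaled to a bound that is valid for all datasets.

Write $f_i(w)=\ell(z_i,w)$ for the loss. Until Section 4.2, $\mathcal A$ is the exact minimizer of the average loss.

**Assumption 4.1.** Each $\ell(z,\cdot)$ is $\alpha$-strongly convex and $\beta$-smooth on $\mathbb R^d$, with $\kappa=\beta/\alpha$. Moreover, $\|\nabla\ell(z,w)\|\le L$ for every $z$ whenever $w$ is the minimizer for some dataset.

This covers every smooth convex $(L/2)$-Lipschitz loss with ridge regularization, such as logistic regression with bounded features.

**1. Gradient recovery.** Let $F_u$ and $F_r$ be the average forget and retained losses. Optimality of $w^*$ gives $\nabla F_r(w^*)=-\frac mr\nabla F_u(w^*)$.

**2. Model update.** We replace $\nabla F_r(w)-\nabla F_r(w^*)$ by $\nabla F_u(w)-\nabla F_u(w^*)$. The equation $\nabla F_r(w)=0$ then becomes (1).

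**3. Noise calibration.** Set

$$\Delta=\frac{L}{\alpha r}\min\big\{6\sqrt{m\Lambda},\;74\sqrt\kappa\,J\Lambda\big\},\qquad \sigma=\frac\Delta\epsilon\sqrt{2\ln(1.25/\delta)}.\tag{2}$$

> **Algorithm 1: Unlearning with the forget set as surrogate**
>
> **Input:** a model $w^*$ and a forget set $\mathcal D_u$.
>
> 1. If $\mathcal D_u=\emptyset$, set $\hat w=w^*$.
> 2. Otherwise set $\hat w=\arg\min_w\{F_u(w)-\frac nr\langle\nabla F_u(w^*),w\rangle\}$.
> 3. Return a sample from $\mathcal N(\hat w,\sigma^2I)$.

Step 2 is a strongly convex problem on $m$ records. Any numerical error in its solution can be added to $\Delta$.

### 4.1 Theoretical Principles

We first bound the prediction error.

**Theorem 4.2.** *Under Assumption 4.1, for every dataset and a uniformly random request,*

$$\Pr\big(\|\hat w-w_r^*\|>\Delta\big)\le\varphi,\qquad \big(\mathbb E\|\hat w-w_r^*\|^2\big)^{1/2}\le\frac{7\sqrt\kappa L}{\alpha r}.$$

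*Proof.* See Appendix B. ∎

For the next two results, put

$$\Gamma=\frac{\sqrt{d\min\{m,\kappa\}}}{\epsilon n}.$$

**Corollary 4.3.** *Algorithm 1 is $(\epsilon,\delta,\varphi)$-certified. With probability at least $1-2\varphi$, its output is within $\tilde O(L\Gamma/\alpha)$ of $w_r^*$.*

*Proof.* Outside the exceptional event of Theorem 4.2, the two outputs are Gaussians with covariance $\sigma^2I$ and means at most $\Delta$ apart. With $\sigma$ as in (2), such Gaussians are $(\epsilon,\delta)$-indistinguishable (Dwork and Roth, 2014, Theorem A.1). The noise has norm at most $\sigma(\sqrt d+\sqrt{2\Lambda})$ with probability at least $1-\varphi$. ∎

The next theorem shows that this rate cannot be improved, whatever update or noise distribution is used.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $n\ge200$, $2\le\kappa\le\sqrt n$, $\delta\le c\epsilon$ and $\varphi\le cn^{-3}$. There are a loss satisfying Assumption 4.1 and a distribution $\mathcal P$ such that, for every $(\epsilon,\delta,\varphi)$-certified mechanism, the error $\|\mathcal U(\mathcal D_u,w^*)-w_r^*\|$ satisfies both statements below.*

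*(a) On some dataset, it is at least $c\frac L\alpha\min\{1,\Gamma\}$ with probability at least $c$.*

*(b) For $\mathcal D\sim\mathcal P^n$, it is at least $c\frac L\alpha\min\{n^{-1/2},\Gamma\}$ with probability at least $c$.*

*Proof.* See Appendix C. ∎

Always returning the minimizer for one fixed dataset is certified and has error at most $L/\alpha$. Hence in this range the minimax error is

$$\tilde\Theta\Big(\frac L\alpha\min\{1,\Gamma\}\Big).$$

In (b), the distribution is fixed before the mechanism, so the mechanism may know $\mathcal P$ exactly. Discarding the model and training on $\mathcal P$ gives error $O(L/(\alpha\sqrt n))$. On this source, therefore, even a perfect but unverified surrogate cannot beat the better of that strategy and Algorithm 1, up to logarithms.

Randomness of the request is necessary. If every request must be certified ($\varphi=0$) and $m\le n/4$, the same proof replaces $\sqrt{\min\{m,\kappa\}}$ by $m$ (Remark C.2).

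### 4.2 From Theory to Practice

Practical learners are often non-convex, and requests may be only approximately random. We handle both with a smoothness condition on the learner itself.

For a probability vector $\mu\in\mathbb R^n$, let $\mathcal A(\mu)$ be the result of training on $\sum_i\mu_i\delta_{z_i}$. Training on a subset means using uniform weights on it. Any random initialization is fixed and known.

**Assumption 4.5.** For every dataset, $\mathcal A$ is continuously differentiable on the simplex, and

$$\|(\mathcal A'(\mu)-\mathcal A'(\nu))a\|\le M\|\mu-\nu\|_1\|a\|_1\quad\text{whenever }\textstyle\sum_ia_i=0.$$

The mechanism trains on the forget set alone and moves away from the result:

$$\hat w=w^*+\frac mr\big(w^*-\mathcal A(\mathcal D_u)\big).\tag{3}$$

**Theorem 4.6.** *Suppose Assumption 4.5 holds. Draw a uniformly random request, and let an adversary who sees it and the dataset replace up to $p$ of its indices. With probability at least $1-\varphi$, update (3) on the resulting request satisfies*

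$$\|\hat w-w_r^*\|\le\frac Mr\Big(158\Lambda+44\frac{p^2}{m}\Big).$$

*Gaussian noise calibrated to this bound, as in (2), therefore gives an $(\epsilon,\delta,\varphi)$ certificate for such requests.*

*Proof.* See Appendix D. ∎

Thus $\sqrt m$ targeted deletions can join a random batch at no cost in the rate. A targeted fraction $p/m$ enters only through its square.

**Proposition 4.7.** *Suppose the losses are $\beta$-smooth with $\gamma$-Lipschitz Hessians. Assumption 4.5 holds with $M=2\beta LE^2+\gamma L^2E^3$ in each of the following cases.*

*(a) The learner takes $T$ steps of gradient descent of size $\eta$ on possibly non-convex $L$-Lipschitz losses. Here $E=((1+\eta\beta)^T-1)/\beta$.*

*(b) The learner is the exact minimizer under Assumption 4.1. Here $E=1/\alpha$.*

*Proof.* See Appendix D. ∎

In both cases $M$ is independent of $n$, $m$ and $d$. In (a) it is exponential in the training time.

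## 5 Conclusion

For random requests, the forget set supplies the curvature that source-free unlearning lacks. This yields a computable certificate and the optimal error up to logarithms, with no surrogate distance to estimate.

The results concern one batch request and do not cover the removal of a whole class. The lower bound concerns exact minimization with no stored source statistics. We have not optimized the tail constants or run experiments.

## References

- Ahmed, S. M., et al. Towards source-free machine unlearning. CVPR, 2025.
- Basaran, U. Y., Ahmed, S. M., Roy-Chowdhury, A., Güler, B. A certified unlearning approach without access to source data. ICML, 2025.
- Bousquet, O., Klochkov, Y., Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. COLT, 2020.
- Chundawat, V. S., et al. Zero-shot machine unlearning. IEEE TIFS, 2023.
- Devolder, O., Glineur, F., Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.
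- Dwork, C., Roth, A. *The Algorithmic Foundations of Differential Privacy*, 2014.
- Gross, D., Nesme, V. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- Guo, C., et al. Certified data removal from machine learning models. ICML, 2020.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. JASA, 1963.
- Huang, Y., Canonne, C. Tight bounds for machine unlearning via differential privacy, 2025.
- Ilharco, G., et al. Editing models with task arithmetic. ICLR, 2023.
- Koloskova, A., et al. Certified unlearning for neural networks. arXiv:2506.06985, 2025.
- Mu, S., Klabjan, D. Rewind-to-delete: Certified machine unlearning for nonconvex functions. arXiv:2409.09778, 2024.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- Pinelis, I., Sakhanenko, A. Remarks on inequalities for large deviation probabilities. Theory Probab. Appl., 1986.
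- Quenouille, M. Notes on bias in estimation. Biometrika, 1956.
- Radić, L., Singhal, V., Sanyal, A. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
- Regehr, M., Kamath, G., Lowy, A. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- Sekhari, A., et al. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.
- Shamir, O., Srebro, N., Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- Tang, H., Tan, A., Khanna, R. Unmerge: Efficient machine unlearning via task arithmetic. arXiv:2609.38895, 2026.
- Van Waerebeke, M., et al. Variance-reduced $(\varepsilon,\delta)$-unlearning using forget set gradients. arXiv:2602.14938, 2026.
- Xie, J., Zhang, L., Li, S. Efficient machine unlearning with minimax optimality. arXiv:2604.05669, 2026.
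- Zhang, Y., Duchi, J., Wainwright, M. Communication-efficient algorithms for statistical optimization. JMLR, 2013.
- Zou, H., et al. Certified data removal under high-dimensional settings, 2025.

## Appendix A. Concentration Tools

We use three published facts about Euclidean random vectors.

- **(F1)** The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963; for vectors, Gross and Nesme, 2010).
- **(F2)** Independent centered vectors satisfy $\mathbb E\cosh(\lambda\|\sum_j X_j\|)\le\prod_j\mathbb E(e^{\lambda\|X_j\|}-\lambda\|X_j\|)$ for $\lambda>0$ (Pinelis and Sakhanenko, 1986).
- **(F3)** A martingale started at zero, with $k$ increments of norm at most $b$, stays within distance $b\sqrt{2k\Lambda}$ of zero except with probability $2e^{-\Lambda}$ (Pinelis, 1994, Theorem 3.5).

**Lemma A.1.** *Draw $b$ of the vectors $x_1,\dots,x_N$ without replacement. Let $S$ be their sum and $\bar x$ the population mean.*

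*(a) If $\frac1N\sum_i\|x_i\|^2\le V$ and $\max_i\|x_i\|^2\le bV/\Lambda$, then $\|S-b\bar x\|\le3\sqrt{bV\Lambda}$ except with probability $2e^{-\Lambda}$.*

*(b) If $\bar x=0$ and $\max_i\|x_i\|\le L$, then $\|S\|\le3L\sqrt{b\Lambda}$ except with probability $2e^{-\Lambda}$.*

*(c) A fixed set of at most $N\Lambda/b$ indices receives at most $3\Lambda$ draws except with probability $e^{-\Lambda}$.*

*Proof.* For (a), assume $V>0$ and take $\lambda=\sqrt{\Lambda/(bV)}$, so that $\lambda\|x_i-\bar x\|\le2$. On $[0,2]$ we have $e^u-u\le1+1.1u^2$. Facts (F1) and (F2) give $\mathbb E\cosh(\lambda\|S-b\bar x\|)\le e^{1.1\Lambda}$, and Markov's inequality applies.

Part (b) follows from (a) if $b\ge\Lambda$, and from $\|S\|\le bL$ otherwise.

For (c), (F1) bounds the exponential moment of the count by $e^{(e-1)\Lambda}$. The failure probability is therefore at most $e^{(e-4)\Lambda}$. ∎

## Appendix B. Upper Bound on the Prediction Error (Proof of Theorem 4.2)

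For nonempty $P\subseteq[n]$, let $w_P$ minimize $\sum_{i\in P}f_i$. Generate $U$ as an ordered sample $I_1,\dots,I_m$ without replacement. Put $g_j=\nabla f_{I_j}(w^*)$ and $G=\sum_jg_j$.

### B.1 Two deterministic lemmas

**Lemma B.1.** *Fix $P$ and a point $y$. Put $s=-\sum_{i\in P}\nabla f_i(y)$ and $d(i)=\nabla f_i(w_P)-\nabla f_i(y)$. Then*

$$\sum_{i\in P}d(i)=s,\qquad\|w_P-y\|\le\frac{\|s\|}{\alpha|P|},\qquad\sum_{i\in P}\|d(i)\|^2\le\frac{\kappa\|s\|^2}{|P|}.$$

*Proof.* The first two claims follow from optimality and strong convexity. Smooth convex functions satisfy $\|d(i)\|^2\le\beta\langle d(i),w_P-y\rangle$. Summing over $P$ gives the third. ∎

The second lemma lets us evaluate each forget gradient at its own nearby point.

**Lemma B.2.** *For any points $y_1,\dots,y_m$, put $a_j=\nabla f_{I_j}(y_j)$. Then*

$$\|\hat w-w_R\|\le\frac{2\|r\sum_ja_j-nG\|}{\alpha rm}+\Big(\frac\kappa m\sum_j\|y_j-w_R\|^2\Big)^{1/2}.$$

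*Proof.* Let $e=w_R-\hat w$. Smoothness and convexity at $y_j$ give

$$f_{I_j}(w_R)-f_{I_j}(\hat w)\le\langle a_j,e\rangle+\tfrac\beta2\|y_j-w_R\|^2.$$

Strong convexity and (1) give

$$F_u(w_R)-F_u(\hat w)\ge\Big\langle\frac{nG}{rm},e\Big\rangle+\tfrac\alpha2\|e\|^2.$$

Average the first inequality over $j$ and compare. This gives $\|e\|^2\le A\|e\|+B^2$, where $A$ and $B$ are the two terms in the statement. Hence $\|e\|\le A+B$. ∎

### B.2 The tail bound

By strong convexity, both $\hat w$ and $w_R$ lie within $\|G\|/(\alpha r)$ of $w^*$. Lemma A.1(b) then gives the first term in (2). Both terms are deterministic, so it suffices to prove the second separately, and we may assume $m\ge2$.

**Step 1: a tree of partially retrained models.** Split the positions $[m]$ recursively into two parts whose sizes differ by at most one, ending at singletons. Every position lies in at most $J$ internal nodes, so

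$$\sum_{C\text{ internal}}|C|\le mJ.\tag{4}$$

For a node $B$, define

$$P_B=R\cup\{I_j:j\in B\},\qquad N_B=r+|B|,\qquad y_B=w_{P_B},\qquad\mathcal F_B=\sigma(I_j:j\notin B).$$

At the root, $y_B=w^*$. Given $\mathcal F_B$, the set $P_B$ is fixed, and $(I_j)_{j\in B}$ is a uniform sample from it without replacement.

For a non-root node $B$ with parent $B^+$ and sibling $B'$, put

$$s_B=\sum_{j\in B'}\nabla f_{I_j}(y_{B^+}),\qquad d_B(i)=\nabla f_i(y_B)-\nabla f_i(y_{B^+}),\qquad V_B=\frac{\kappa\|s_B\|^2}{N_B^2}.$$

Optimality of $y_{B^+}$ gives $s_B=-\sum_{i\in P_B}\nabla f_i(y_{B^+})$. By Lemma B.1, $d_B$ has mean $s_B/N_B$ and mean square at most $V_B$ on $P_B$.

**Step 2: removing large increments.** Let

$$H_B=\{i\in P_B:\|d_B(i)\|^2>|B|V_B/\Lambda\},\qquad X_B=P_B\cap\bigcup_AH_A.$$

The union runs over the non-root nodes $A$ on the path from the root to $B$, including $B$. At the root, set $X_B=\emptyset$. All these objects are $\mathcal F_B$-measurable.

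Markov's inequality gives $|H_A|\le\Lambda N_A/|A|$. A parent is at least $3/2$ times as large as its child, and $N_A\le n\le2N_B$. Summing the geometric series yields

$$|X_B|\le6\Lambda N_B/|B|.\tag{5}$$

With probability at least $1-\varphi$, every non-root node satisfies

$$\|s_B\|\le3L\sqrt{|B'|\Lambda},\tag{6}$$

$$\#\{j\in B:I_j\in H_B\}\le3\Lambda,\tag{7}$$

$$\|Z_B\|\le5.5\sqrt{\kappa|B|\Lambda}\,\|s_B\|,\quad\text{where } Z_B=N_B\sum_{j\in B}d_B(I_j)\mathbf 1\{I_j\notin X_B\}-|B|s_B.\tag{8}$$

Indeed, (6) is Lemma A.1(b) conditional on $\mathcal F_{B^+}$, and (7) is Lemma A.1(c) conditional on $\mathcal F_B$.

For (8), condition on $\mathcal F_B$ and apply Lemma A.1(a) to the vectors $d_B(i)\mathbf 1\{i\notin X_B\}$. By (5) and Cauchy–Schwarz, their mean differs from $s_B/N_B$ by at most $\sqrt{6\Lambda V_B/|B|}$. This gives (8), since $3+\sqrt6<5.5$.

There are $2m-2$ non-root nodes, so the total failure probability is at most $10me^{-\Lambda}\le\varphi$. Assume (6)–(8) from now on.

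**Step 3: choosing the evaluation points.** Follow the path from the root to $\{j\}$. Once $I_j\in X_B$, this remains true further down the path. Let $C_j$ be the last node with $I_j\notin X_{C_j}$, and put $a_j=\nabla f_{I_j}(y_{C_j})$.

If $C_j$ is an internal node $C$, then $I_j\in H_B$ for the child $B$ of $C$ containing $j$. By (7), at most $6\Lambda$ positions stop at $C$. Thus (4) gives

$$\sum_j|C_j|\le m+6\Lambda mJ\le7\Lambda mJ.\tag{9}$$

Lemma B.1 with $P=R$ gives $\alpha r\|y_C-w_R\|\le\|\sum_{j\in C}\nabla f_{I_j}(y_C)\|$. For a leaf, the right side is at most $L$. For a node with children $B,B'$, it equals $\|s_B+s_{B'}\|$, which is at most $3L\sqrt{2|C|\Lambda}$ by (6). Therefore

$$\frac1m\sum_j\|y_{C_j}-w_R\|^2\le\frac{126L^2\Lambda^2J}{\alpha^2r^2}.\tag{10}$$

**Step 4: telescoping.** Since $N_{B^+}=N_B+|B'|$,

$$N_B\nabla f_i(y_B)-N_{B^+}\nabla f_i(y_{B^+})=N_Bd_B(i)-|B'|\nabla f_i(y_{B^+}).$$

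Take $i=I_j$ and sum along the path from the root to $C_j$. The result can be written as

$$ra_j-ng_j=\sum_{\substack{B\ni j\\ \text{non-root}}}\Big[N_Bd_B(I_j)\mathbf 1\{I_j\notin X_B\}-|B'|\nabla f_{I_j}(y_{B^+})\Big]+e_j,$$

where

$$e_j=-|C_j|a_j+\sum_{B:\ j\in B\subsetneq C_j}|B'|\nabla f_{I_j}(y_{B^+}).$$

The sibling sizes in the last sum total $|C_j|-1$, so $\|e_j\|\le2L|C_j|$.

Now sum over $j$. We have $\sum_{j\in B}\nabla f_{I_j}(y_{B^+})=s_{B'}$, and exchanging siblings gives $\sum_B|B'|s_{B'}=\sum_B|B|s_B$. Hence

$$r\sum_ja_j-nG=\sum_BZ_B+\sum_je_j.$$

By (6) and (8),

$$\|Z_B\|\le16.5\sqrt\kappa L\Lambda\sqrt{|B||B'|}\le8.25\sqrt\kappa L\Lambda|B^+|.$$

Combining this with (4) and (9),

$$\Big\|r\sum_ja_j-nG\Big\|\le31\sqrt\kappa L\Lambda mJ.$$

Insert this bound and (10) into Lemma B.2. Since $62+\sqrt{126}<74$ and $J\ge1$, the tail bound follows. ∎

### B.3 The second moment

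In the notation of Lemma B.1, let $c_{P,y}(i)=|P|d(i)-s$. On $P$, this has mean zero and mean square at most $\kappa\|s\|^2$.

Put $P_j=R\cup\{I_j\}$, $a_j=\nabla f_{I_j}(w_{P_j})$ and

$$u_j=c_{P_j,w^*}(I_j)=(r+1)(a_j-g_j)-(G-g_j).$$

Then $\sum_ju_j=(r+1)\sum_ja_j-nG$. Conditioning on the other draws and using (F1) gives $\mathbb E\|u_j\|^2\le\kappa mL^2$.

For the cross terms, let $Q=R\cup\{I_1,I_2\}$ and $\theta=1/(r+2)$. For $j=1,2$, put $v_j=c_{Q,w^*}(I_j)$ and $b_j=c_{P_j,w_Q}(I_j)$. Similarly, $\mathbb E\|v_j\|^2\le\kappa mL^2$ and $\mathbb E\|b_j\|^2\le\kappa L^2$. Splitting each gradient difference at $w_Q$ and centering gives

$$u_1=b_1+(1-\theta)v_1+\theta v_2,\qquad u_2=b_2+(1-\theta)v_2+\theta v_1.$$

Given $(Q,I_2)$, the vector $v_2$ is fixed and $u_1$ has mean zero. Given $(Q,I_1)$, the vector $v_1$ is fixed and $b_2$ has mean zero. Since $\theta m\le1$,

$$\mathbb E\langle u_1,u_2\rangle=\mathbb E\langle b_1,b_2\rangle+\theta\,\mathbb E\langle v_2,b_2\rangle+\theta\,\mathbb E\langle u_1,v_1\rangle\le3\kappa L^2.$$

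Thus $\mathbb E\|\sum_ju_j\|^2\le4\kappa m^2L^2$. Finally, $\|\sum_ja_j\|\le mL$ and $\|w_{P_j}-w_R\|\le L/(\alpha r)$. Lemma B.2 bounds the root mean square error by $(5\sqrt\kappa+2)L/(\alpha r)$. ∎

## Appendix C. Lower Bound (Proof of Theorem 4.4)

Let $h=\min\{\kappa-1,m\}$. Then $1\le h\le\sqrt n$ and $h\ge\min\{\kappa,m\}/2$.

Choose a convex, $h\alpha$-smooth, $(L/4)$-Lipschitz function $\psi$ that equals $h\alpha\|\cdot\|^2/2$ on the ball of radius $L/(8h\alpha)$. A Huber function will do. A record is a triple $(x,v,a)$ with $\|x\|\le L/4$, $v\in\mathbb R^d$ and $a\in\{0,1\}$. Its loss is

$$\tfrac\alpha2\|w\|^2-\langle x,w\rangle+a\,\psi(w-v).$$

Every empirical minimizer satisfies $\alpha\|w\|\le L/2$, so Assumption 4.1 holds.

Fix a certified mechanism. Let $K_w$ be the law of $\mathcal U(\emptyset,w)$, and put $\Delta_0=L\sqrt h/(1000\alpha n)$.

**Lemma C.1.** *If $\|w\|\le L/(10\alpha)$ and $\|w-w'\|\le\Delta_0$, then $K_w(E)\le e^{2\epsilon}K_{w'}(E)+4\delta$ for every measurable $E$.*

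*Proof.* We construct two datasets with the same trained model and a shared likely request, whose retrained models are $w$ and $w'$.

*The datasets.* Take a unit vector $u$, a center $v$ with $\|v\|\le L/(5\alpha)$, and $\lambda\in[0,L/40]$. Define

$$z_\pm=(\alpha v\pm\lambda u,v,0),\qquad z_0=(\alpha v,v,1).$$

For $k\equiv n\pmod2$, let $\mathcal D_k$ contain $n_0=k$ copies of $z_0$ and $n_\pm=(n-k)/2$ copies of each of $z_\pm$. Its minimizer is $v$.

Put $q=m/n$ and $b=m/(8h)\in[1/8,m/8]$. Choose integers with the parity of $n$ such that

$$k\in\Big[\frac bq,\frac bq+2\Big),\qquad k'\in\Big[\frac{b+\sqrt b}q+2,\frac{b+\sqrt b}q+4\Big).$$

Then $k'-k\ge n/\sqrt{8hm}$. Since $h\le m$, we also have $k'\le0.48n/h+4$. For $n\ge200$ this gives $k'\le n/2$ and $hk'\le n$.

*The request.* Delete $m_0$, $m_+$ and $m_-$ records of the three types, where

$$m_0=\lfloor b\rfloor,\qquad m_+=\Big\lceil\frac{m-m_0}2+\frac{\sqrt m}4\Big\rceil,\qquad m_-=m-m_0-m_+.$$

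Since $m-m_0\ge7m/8$, we have $m_-\ge0$. Also $\sqrt m/2\le m_+-m_-\le5\sqrt m/2$. Both datasets satisfy

$$qn_0\ge b,\quad|m_0-qn_0|\le\sqrt b+3,\quad qn_\pm\ge\frac m4,\quad|m_\pm-qn_\pm|\le\frac{\sqrt m+5}2.\tag{11}$$

The request is feasible, because $m_0\le k$, $q\le1/2$ and $(\sqrt m+5)/2\le n/8\le n_\pm/2$.

Its probability is

$$\frac{\prod_t\Pr(\mathrm{Bin}(n_t,q)=m_t)}{\Pr(\mathrm{Bin}(n,q)=m)}\ge(n+1)^{-3}\exp\Big(-\sum_t\frac{(m_t-qn_t)^2}{n_tq(1-q)}\Big),$$

where $t$ runs over the three types. Here we used $\Pr(\mathrm{Bin}(N,q)=j)\ge e^{-N\,\mathrm{KL}(j/N\|q)}/(N+1)$ and $\mathrm{KL}\le\chi^2$. By (11), the sum is bounded by an absolute constant. For small $c$, the probability therefore exceeds $\varphi$ under both datasets. The mechanism must certify this request for both.

*The retrained models.* After deletion from $\mathcal D_k$, the minimizer is

$$w_k=v-\frac{\lambda(m_+-m_-)}{\alpha\,(r+h(k-m_0))}\,u,$$

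and likewise for $k'$. To check this, note that these points lie within $5\lambda\sqrt m/(\alpha n)\le L/(8\alpha\sqrt n)$ of $v$. There $\psi$ is quadratic, and the formula solves the stationarity equation.

Both $r+h(k-m_0)$ and $r+h(k'-m_0)$ are at most $2n$. Hence $w_{k'}-w_k=\lambda\omega u$, where $\omega$ does not depend on $(\lambda,u,v)$ and

$$\omega\ge\frac{\sqrt m}{2}\cdot\frac{h(k'-k)}{4\alpha n^2}\ge\frac{\sqrt h}{23\alpha n}.$$

Since $40\cdot23<1000$, we can choose $\lambda$ and $u$ so that $w_{k'}-w_k=w'-w$. Then choose $v$ so that $w_k=w$; this $v$ has norm at most $L/(5\alpha)$.

The mechanism receives identical inputs for the two datasets. Its output is $(\epsilon,\delta)$-indistinguishable from both $K_w$ and $K_{w'}$. The lemma follows, since $1+e^\epsilon\le4$. ∎

*Proof of Theorem 4.4.* Take $N=1$ for (a) and $N=r$ for (b). Set

$$t=\min\Big\{\frac{\Delta_0}{7\epsilon},\ \frac{L}{10\alpha\sqrt{dN}}\Big\}.$$

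Consider the record $(\alpha t\sqrt N\,\xi,0,0)$, with $\xi$ uniform on $\{\pm1\}^d$. For (a), the dataset consists of $n$ copies of one draw. For (b), it consists of independent draws, which defines $\mathcal P$.

In both cases $W=w_r^*$ has independent coordinates, each equal to $t/\sqrt N$ times a sum of $N$ independent signs. In particular $\|W\|\le L/(10\alpha)$.

Let $w,w'$ lie in this ball with $\|w-w'\|\le7t$. Applying Lemma C.1 along $\lceil1/\epsilon\rceil\le2/\epsilon$ equal steps gives

$$K_w(E)\le e^4\big(K_{w'}(E)+8\delta/\epsilon\big).$$

Put $p_j(w)=K_w\{y:|y_j-w_j|\ge t/2\}$. If also $|w_j-w_j'|\ge t$, take $E=\{y:|y_j-w_j|<t/2\}$. For small $c$ we obtain

$$p_j(w)+p_j(w')\ge e^{-4}-8\delta/\epsilon\ge e^{-4}/2.$$

Let $W'$ be $W$ with coordinate $j$ resampled. The variable $(W_j-W_j')/t$ has second moment $2$ and fourth moment at most $12$. The Paley–Zygmund and Chebyshev inequalities give

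$$\Pr(t\le|W_j-W_j'|\le7t)\ge\tfrac1{12}-\tfrac2{49}>\tfrac1{24}.$$

Therefore $\mathbb Ep_j(W)\ge c_1:=e^{-4}/96$ for every $j$.

For an output drawn from $K_W$, the fraction of coordinates with error at least $t/2$ has mean at least $c_1$. It is thus at least $c_1/2$ with probability at least $c_1/2$. On this event the Euclidean error is at least $t\sqrt{c_1d/8}$.

By Definition 3.1, the output on the actual request has error this large with probability at least $e^{-1}(c_1/2-\delta-\varphi)$. Substituting the value of $t$ proves (b). It also proves (a), because the bound for a random dataset implies it for some fixed dataset. ∎

**Remark C.2.** If $\varphi=0$, the shared request need not be likely. For $m\le n/4$, take $h=1$, $k\le1$ and $k'\in(n/2-2,n/2]$, and delete $m$ copies of $z_+$. The same calculation proves Lemma C.1 with $\Delta_0=Lm/(1000\alpha n)$.

## Appendix D. General Learners (Proofs of Theorem 4.6 and Proposition 4.7)

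Let $\mu_S$ be the uniform weights on $S\subseteq[n]$, and put $\mu_0=\mu_{[n]}$. Define the Taylor remainder

$$\rho(\mu)=\mathcal A(\mu)-\mathcal A(\mu_0)-\mathcal A'(\mu_0)(\mu-\mu_0).$$

Norms of derivatives are operator norms on zero-sum vectors equipped with the $\ell_1$ norm. Thus $\rho'$ is $M$-Lipschitz, $\rho'(\mu_0)=0$, and $\|\rho'\|\le2M$.

**Lemma D.1.** *Let $S$ be a uniformly random $k$-subset of $[n]$. Except with probability $(2n+2)e^{-\Lambda}$, every $k$-subset $S'$ with $|S'\setminus S|\le p$ satisfies*

$$\|\rho(\mu_{S'})\|\le\frac Mk\Big(79\Lambda+22\frac{p^2}k\Big).$$

*Proof.* Reveal $S$ one element at a time, and let $\mu_t$ be the conditional expectation of $\mu_S$ after $t$ draws. At each step the drawn coordinate increases by at most $1/k$, and no other coordinate increases. Hence $(\mu_t)$ is a martingale from $\mu_0$ to $\mu_S$ with $\|\mu_t-\mu_{t-1}\|_1\le2/k$.

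For any map $Q$ whose derivative is $M_Q$-Lipschitz, Taylor's formula gives

$$\Big\|Q(\mu_t)-Q(\mu_0)-\sum_{l\le t}Q'(\mu_{l-1})(\mu_l-\mu_{l-1})\Big\|\le\frac{2M_Q}k.\tag{12}$$

The sum in (12) is a martingale.

*The derivative stays small.* Put $s=k^{-1/2}$. For a vertex $e_i$ of the simplex, write $\mu^{(i)}=(1-s)\mu+se_i$, and define

$$Q_i(\mu)=\frac{\rho(\mu^{(i)})-\rho(\mu)}s.$$

Then $\|Q_i(\mu)-\rho'(\mu)(e_i-\mu)\|\le2Ms$, and in particular $\|Q_i(\mu_0)\|\le2Ms$. Moreover,

$$Q_i'(\mu)=\frac{(1-s)\rho'(\mu^{(i)})-\rho'(\mu)}s$$

has norm at most $4M$ and is $(2M/s)$-Lipschitz.

Apply (12) and (F3) to every $Q_i$. Except with probability $2ne^{-\Lambda}$, for all $i$ and $t$,

$$\|\rho'(\mu_t)(e_i-\mu_t)\|\le4Ms+\frac{4M}{sk}+8M\sqrt{\frac{2\Lambda}k}\le20M\sqrt{\frac\Lambda k}.$$

A zero-sum vector $a$ equals $\sum_ia_i(e_i-\mu_t)$. On this event, therefore,

$$\|\rho'(\mu_t)\|\le20M\sqrt{\Lambda/k}\quad\text{for all }t.\tag{13}$$

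*The remainder is small.* Apply (12) to $\rho$, and stop its martingale when (13) first fails. The stopped increments have norm at most $40M\sqrt\Lambda\,k^{-3/2}$. By (F3), outside a further event of probability $2e^{-\Lambda}$,

$$\|\rho(\mu_S)\|\le\frac{(40\sqrt2\,\Lambda+2)M}k\le\frac{59M\Lambda}k.$$

*Replacing records.* We have $\|\mu_{S'}-\mu_S\|_1\le2p/k$. Taylor's formula at $\mu_S$ and (13) give

$$\|\rho(\mu_{S'})\|\le\frac Mk\Big(59\Lambda+40p\sqrt{\frac\Lambda k}+\frac{2p^2}k\Big).$$

The middle term is at most $20\Lambda+20p^2/k$. ∎

*Proof of Theorem 4.6.* Let $U$ and $R$ be the sets after the adversary acts. Since $m\mu_U+r\mu_R=n\mu_0$, the constant and linear terms cancel:

$$w_r^*-\hat w=\rho(\mu_R)+\frac mr\rho(\mu_U).$$

Before the adversary acts, the request and its complement are both uniformly random sets of their sizes. Each changes in at most $p$ indices. Apply Lemma D.1 to both, and use $r\ge m$. The total failure probability is at most $(4n+4)e^{-\Lambda}\le\varphi$. The certificate follows as in Corollary 4.3. ∎

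*Proof of Proposition 4.7.* Fix a zero-sum vector $a$ with $\|a\|_1=1$.

For (a), write $u_t=w_t'(\mu)a$ and $H_t=\sum_i\mu_i\nabla^2f_i(w_t)$. Differentiating gradient descent gives

$$u_{t+1}=(I-\eta H_t)u_t-\eta\sum_ia_i\nabla f_i(w_t),\qquad u_0=0.$$

Since $\eta\sum_{t<T}(1+\eta\beta)^t=E$, we have $\|u_t\|\le LE$. Thus each $w_t$ is $LE$-Lipschitz in $\mu$. It follows that $H_t$ is $(\beta+\gamma LE)$-Lipschitz and that $\sum_ia_i\nabla f_i(w_t)$ is $\beta LE$-Lipschitz. The Lipschitz constants $M_t$ of $u_t$ therefore satisfy

$$M_{t+1}\le(1+\eta\beta)M_t+\eta(2\beta LE+\gamma L^2E^2).$$

Summing this recursion proves (a).

For (b), the gradient bound extends to weighted minimizers by continuity from rational weights. Let $H=\sum_i\mu_i\nabla^2f_i(\mathcal A(\mu))$. The implicit function theorem shows that $u=\mathcal A'(\mu)a$ solves

$$Hu=-\sum_ia_i\nabla f_i(\mathcal A(\mu)).$$

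Since $\|H^{-1}\|\le E$, we again have $\|u\|\le LE$, and the same two Lipschitz bounds hold. Subtracting this equation at $\mu$ and at $\nu$ gives the constant $E(2\beta LE+\gamma L^2E^2)$. ∎
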